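# Algebraic error rates for sampling from conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an exponential family on a finite set, with an integer sufficient statistic that determines the sample size, and a finite set of moves preserving that statistic. Diaconis and Sturmfels proved that the moves connect every fiber exactly when their binomials generate a toric ideal. We find the error that remains when they do not, measured by the mean total variation distance between the limit of the Markov chain and the hypergeometric distribution. With the family and the moves fixed, the largest error at sample size $N$ is eventually zero, or is $e^{-\gamma N+O(\log N)}$, or has exact order $N^{-\alpha}$ for a rational $\alpha\ge0$. Localizations of the binomial ideal decide the case and give $\gamma$ and $\alpha$. We do the same for the expected error at the least favorable parameter. Examples include contingency tables and Poisson regression.

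*AMS subject classifications.* 62H17, 13F65, 60J22.

*Key words and phrases.* Conditional inference, Markov basis, toric ideal, Graver basis, reducible Markov chain.

## 1. Introduction

This paper measures how much of a conditional distribution is missed by a Markov chain whose moves fail to connect the state space. The theorem of Diaconis and Sturmfels (1998, Theorem 3.1) says when nothing is missed. The moves it calls for can be too many to compute, so smaller sets are often used, and the theorem does not distinguish a set that loses almost nothing from one that loses almost everything. As shown below, the same ideals determine the size of the loss.

A small example shows what is at stake. Suppose $N$ observations take the scores $0,1,2,3$, and we test a log-linear trend by conditioning on $N$ and the total score. Use only the moves $(1,-2,1,0)$ and $(0,1,-2,1)$. Table 1 lists the data sets with total score 3.

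**Table 1.** *A fiber that two moves do not connect*

| Counts at scores 0, 1, 2, 3 | Number of sequences | Probability for $N=10$ |
|---|---|---|
| $(N-3,3,0,0)$ | $N(N-1)(N-2)/6$ | 0.545 |
| $(N-2,1,1,0)$ | $N(N-1)$ | 0.409 |
| $(N-1,0,0,1)$ | $N$ | 0.045 |

The first two rows communicate. The third is isolated and has probability $6/((N+1)(N+2))$. It will follow from the main theorem that no other value of the total score is worse by more than a constant factor.

For the general problem, let $\mathcal X$ be a set of $n$ cells and let $T:\mathcal X\to\mathbb N^d$. A *table* is a function $g:\mathcal X\to\mathbb N$. Write
$$Tg=\sum_x g(x)T(x),\qquad |g|=\sum_x|g(x)|,\qquad g!=\prod_x g(x)!,\qquad p^g=\prod_xp(x)^{g(x)}.$$
Call a function on $\mathcal X$ *affine* if it has the form $\ell(x)=\theta\cdot T(x)$. We assume throughout that constants are affine, so that $Tg$ determines the sample size $|g|$.

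The model $\mathcal M$ consists of the positive probability vectors $p$ with $\log p$ affine. Let $G$ be the table of $N$ independent draws from $p\in\mathcal M$. Given $TG=t$, it has the hypergeometric distribution $H_t(g)\propto1/g!$ on the fiber $\mathcal F_t=\{g:Tg=t\}$.

A *move* is an $f\in\mathbb Z^{\mathcal X}$ with $Tf=0$. Fix a finite set $B$ of nonzero moves. Write $g\sim g'$ if $g$ can be taken to $g'$ by adding and subtracting members of $B$ without producing a negative entry.

**DEFINITION.** The *error* of $B$ on $\mathcal F_t$ is the chance that two independent draws from $H_t$ are not connected:
$$\varepsilon(t)=\sum_{g\not\sim g'}H_t(g)H_t(g').$$
The errors at the worst fiber and at the worst parameter are
$$\Delta_N=\max_{|g|=N}\varepsilon(Tg),\qquad \bar\Delta_N=\sup_{p\in\mathcal M}\mathbb E_p\,\varepsilon(TG).$$

Thus $\bar\Delta_N\le\Delta_N$, and $B$ is a Markov basis exactly when $\Delta_N=0$ for all $N$.

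The main result, Theorem 3.1, finds the order of both errors for every fixed $T$ and $B$. If the moves generate the toric ideal locally at each vertex of the polytope $\operatorname{conv}T(\mathcal X)$, the errors are eventually zero or decay at an explicit exponential rate. Otherwise
$$\Delta_N\asymp N^{-\alpha},\qquad\bar\Delta_N\asymp N^{-\beta},$$
where $0\le\alpha\le\beta$ are rational numbers given by an integer program and its linear relaxation. No other behavior occurs. The Diaconis–Sturmfels theorem is the case of zero error.

Section 2 interprets the error and reviews earlier work. Section 3 states and proves the main theorem. Its key step is a two-sided estimate of $\varepsilon(t)$ that holds on every fiber. Section 4 shows that three-way tables admit essentially no shortcut, and gives a class of models that do admit one. Section 5 computes exact rates for Poisson regression. These two sections can be read directly after Section 3.1.

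## 2. Stochastic background

Section 2.1 relates the error to the Markov chain and records a multinomial estimate. Section 2.2 describes related work.

### 2.1. Markov chains

Consider the Metropolis chain for $H_t$ that proposes a random member of $\pm B$ at each step.

**LEMMA 2.1.** *If the starting table has law $H_t$, the expected total variation distance between $H_t$ and the limit law of the chain from that table is $\varepsilon(t)$. If $C_0$ is a connected class of largest probability, then*
$$1-H_t(C_0)\le\varepsilon(t)\le2(1-H_t(C_0)).\tag{2.1}$$

**PROOF.** The chain is reversible. It holds somewhere in each class, because repeating a move eventually gives a negative entry. Started in the class $C$, it therefore converges to $H_t(\cdot\mid C)$, which is at distance $1-H_t(C)$ from $H_t$. The average distance is $1-\sum_CH_t(C)^2=\varepsilon(t)$. The sum of squares lies between $H_t(C_0)^2$ and $H_t(C_0)$. ∎

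In particular, $\varepsilon(t)$ bounds the mean error of any $p$-value computed from an arbitrarily long run.

Write $P=P_N$ for the law of $G$, and $P(t)$ for $P(TG=t)$. Then $P(g)=P(t)H_t(g)$ on $\mathcal F_t$. Put $\mu=Np$.

**LEMMA 2.2.** *For every table $v$, $P(G\ge v)\le\mu^v/v!$. If also $v(y)=0$ and $N\ge2|v|$, then*
$$P\big(G\ge v,\ G(y)\le K\big)\le e^{K-\mu(y)/4}\mu^v/v!.$$

**PROOF.** There are at most $N^{|v|}/v!$ ways to designate the draws that supply $v$, and each succeeds with probability $p^v$. The other draws are independent of these, and at least $N/2$ of them remain. Their count $Z$ in cell $y$ satisfies $P(Z\le K)\le e^K\mathbb Ee^{-Z}\le e^{K-\mu(y)/4}$. ∎

### 2.2. Literature review

The closest earlier work is Diaconis, Eisenbud and Sturmfels (1998), who describe the classes of an incomplete set of moves through a primary decomposition of its ideal. Dickenstein, Matusevich and Miller (2010) study the classes that appear when some variables are inverted. Chen, Dinwoodie and Yoshida (2010) and Kahle, Rauh and Sullivant (2014) give conditions under which all fibers with positive margins are connected. The use of localization below comes from this line of work. Those papers decide whether tables are connected, while the question here is how much probability the classes carry.

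That question has been raised in applications. Schofield and Bonner (2015) observe that a lattice basis may reach nearly all of a fiber, with no guarantee that it does. Kirk, Gvozdanović and Petrović (2025) report an example in which the part missed appears to affect the test. Holmes (2020) uses the moves of Table 1 to illustrate the danger. Besag and Clifford (1989) show how to obtain valid tests from a reducible chain, although the reference distribution is then no longer $H_t$. We know of no earlier general determination of the error.

Another response is to restore connectivity by changing the chain. One can allow negative entries [Bunea and Besag (2000); see Almendra-Hernández, De Loera and Petrović (2024)] or use long combinations of moves [Hara, Aoki and Takemura (2012), Holmes (2020)]. The speed of a connected chain is a separate problem; see Windisch (2016).

Several tools are borrowed. Conformal decomposition is due to Graver (1975). Inequality (3.5) is the exchange inequality used for separable convex optimization by Murota, Saito and Weismantel (2004). The rounding in Lemma 3.6 is the proximity argument of Cook, Gerards, Schrijver and Tardos (1986), and Section 3.4 otherwise follows the method of types.

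## 3. Ideals and errors

Section 3.1 states the theorem. Section 3.2 reduces the error on any fiber to finitely many moves. Sections 3.3 and 3.4 derive the polynomial and exponential rates.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to large $N$. Their constants may depend on $T$, $B$ and any fixed vectors under discussion, but not on $N$ or $t$, nor on $p$ unless $p$ is declared fixed.

### 3.1. The main theorem

Let $k[\mathcal X]$ be the polynomial ring over a field with one variable per cell, and write $\mathcal X^g$ for the monomial of a table. The toric ideal $\mathcal I_T$ is spanned by the binomials $\mathcal X^g-\mathcal X^{g'}$ with $Tg=Tg'$. It is prime and contains no monomial.

Let $\mathcal I_B$ be generated by $\mathcal X^{f^+}-\mathcal X^{f^-}$, $f\in B$, where $f^\pm$ are the positive and negative parts of $f$. The standard dictionary is
$$g\sim g'\iff\mathcal X^g-\mathcal X^{g'}\in\mathcal I_B.\tag{3.1}$$
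Indeed, a path gives a telescoping sum. Conversely, summing coefficients over one class is a linear functional that vanishes on $\mathcal I_B$.

For $\sigma\subseteq\mathcal X$, let $\mathbb N^\sigma$ be the set of tables supported in $\sigma$. Put
$$\mathcal I_\sigma=\mathcal I_B:\Big(\prod_{x\in\sigma}x\Big)^{\infty}\subseteq\mathcal I_T,\qquad \Sigma=\{\sigma:\mathcal I_\sigma\ne\mathcal I_T\}.$$
An *obstruction on* $\sigma$ is a pair of tables $(u,u')$ with $Tu=Tu'$ and $\mathcal X^u-\mathcal X^{u'}\notin\mathcal I_\sigma$. By (3.1), the last condition says that
$$u+w\not\sim u'+w\quad\text{for all }w\in\mathbb N^\sigma .$$
A set is in $\Sigma$ exactly when it has an obstruction, and an obstruction on $\sigma$ is also one on every subset of $\sigma$.

A *corner* is the set of all cells that $T$ sends to one vertex of $\operatorname{conv}T(\mathcal X)$. When $T$ is injective, corners are single cells. Every affine function attains its maximum on some corner.

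Two numbers are attached to obstructions. First, let $\omega:\mathcal X\to[0,1]$ have maximum 1 and support $\sigma$, and let $(u,u')$ be an obstruction on $\sigma$. Define
$$\operatorname{gap}(\omega;u,u')=\max(\omega\cdot u,\omega\cdot u')-\inf\{\omega\cdot h:\ h\in\mathbb Z^{\mathcal X},\ Th=Tu,\ h\ge0\text{ off }\sigma\}.\tag{3.2}$$
This lies in $[0,\infty]$. Second, let $\ell$ be affine with maximum 1, and let $(u,u')$ be an obstruction on $\{\ell>0\}$. Define
$$\operatorname{cost}(\ell;u,u')=\max(\ell^-\cdot u,\ \ell^-\cdot u').\tag{3.3}$$
Let $\alpha$ be the infimum of all gaps and $\beta$ the infimum of all costs. In the proofs, $N^{\omega(x)}$ is the size of the count in cell $x$ and $N^{\ell(x)}$ is the size of its expectation.

**THEOREM 3.1.** *Fix $T$, with constants affine, and a finite set of moves $B$. Exactly one of the following holds.*

(a) *$\Sigma$ has no members. Then $\Delta_N=0$ for all $N$.*

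(b) *$\Sigma=\{\varnothing\}$. Then $\Delta_N=0$ for all large $N$, but not for all $N$.*

(c) *$\Sigma$ contains a nonempty set but no corner. Then both $\Delta_N$ and $\bar\Delta_N$ are $\exp(-\gamma N+O(\log N))$, where*
$$\gamma=-\log\sup\{p(\sigma):p\in\mathcal M,\ \sigma\in\Sigma\},\qquad 1/n\le\gamma<\infty.$$

(d) *$\Sigma$ contains a corner. Then*
$$\Delta_N\asymp N^{-\alpha},\qquad\bar\Delta_N\asymp N^{-\beta}.$$
*The infima defining $\alpha$ and $\beta$ are attained and rational, and $0\le\alpha\le\beta<\infty$.*

Case (a) means $\mathcal I_B=\mathcal I_T$, so the theorem contains that of Diaconis and Sturmfels. Case (b) is a routine fact about saturation. The new content is (c) and (d). They yield exact counterparts of the ideal generation criterion for asymptotically correct sampling.

**COROLLARY 3.2.** *Under the same assumptions:*

(i) *$\bar\Delta_N\to0$ if and only if, for every affine $\ell$ that is positive somewhere,*
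$$\mathcal I_T\cap k[x:\ell(x)\ge0]\ \subseteq\ \mathcal I_B:\Big(\prod_{\ell(x)>0}x\Big)^{\infty}.\tag{3.4}$$

(ii) *$\Delta_N\to0$ if and only if no obstruction has gap zero.*

(iii) *Either error decays faster than every power of $N$ if and only if $\mathcal I_\sigma=\mathcal I_T$ for every corner $\sigma$.*

**PROOF.** Condition (3.4) fails exactly when some obstruction has cost zero. In case (d), parts (i) and (ii) follow because the infima are attained. In the other cases no set containing a corner has an obstruction. Hence no cost is defined, and no gap is finite by Lemma 3.5 below. Part (iii) is immediate. ∎

**REMARKS.** (i) $\mathcal X\notin\Sigma$ exactly when $B$ spans the lattice of all moves.

(ii) If one side of a move in $B$ is supported in $\sigma$, then adding the cells of its other side to $\sigma$ does not change $\mathcal I_\sigma$. This holds because the two monomials agree modulo $\mathcal I_B$. It is often enough to find $\Sigma$ by hand.

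### 3.2. An estimate for every fiber

Write $f\sqsubseteq f'$ if $f(x)f'(x)\ge0$ and $|f(x)|\le|f'(x)|$ for all $x$. The Graver basis $\mathcal G$ is the set of $\sqsubseteq$-minimal nonzero moves. We use the following standard facts [Sturmfels (1996), Chapters 4 and 5].

- $\mathcal G$ is finite and symmetric, and its binomials generate $\mathcal I_T$.
- Every move $F$ is a sum of members $f\in\mathcal G$ with $f\sqsubseteq F$.
- Every real vector in the kernel of $T$ is a nonnegative combination of at most $n$ members of $\mathcal G$ whose signs conform to it.

For a move $F$ put
$$W_F=\{w\in\mathbb N^{\mathcal X}:w+F^+\not\sim w+F^-\}.$$
A path remains a path when a table is added to all its terms, so $W_F$ is closed downward. By Dickson's lemma its complement has finitely many minimal elements. Hence, for all large $R$, membership of $w$ in $W_F$ depends only on the truncation $\min(w,R)$.

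Fix $R\ge1$ with this property for all $F\in\mathcal G$, and define the finite symmetric set
$$\mathcal K=\Big\{\sum_{f\in\mathcal G}c_ff:\ c_f\in\{0,1,\dots,2R\}\Big\}.$$
The first lemma says that disconnection of two tables can be seen within a bounded distance of one of them.

**LEMMA 3.3.** *If $Tg=Tg'$ and $g\not\sim g'$, there is $F\in\mathcal K$ with $F\sqsubseteq g'-g$ such that $g\not\sim g+F$ or $g'\not\sim g'-F$.*

**PROOF.** Write $g'-g=\sum_in_if_i$, with $n_i\ge1$ and distinct $f_i\in\mathcal G$ satisfying $f_i\sqsubseteq g'-g$. For integers $0\le c_i\le n_i$, the vector $g_c=g+\sum c_if_i$ lies between $g$ and $g'$ in each cell, so it is a table.

Suppose there is no such $F$. Then $g_c\sim g$ when all $c_i\le2R$, and $g_c\sim g'$ when all $n_i-c_i\le2R$.

Let $J=\{i:n_i>2R\}$. Consider the box of vectors $c$ with $R\le c_i\le n_i-R$ for $i\in J$ and $c_i=n_i$ for $i\notin J$. Its least element $c^0$ gives a table connected to $g$, and its greatest element gives one connected to $g'$. It suffices to show that every step inside the box joins connected tables.

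Let $x$ be in the support of some $f_j$ with $j\in J$. If $g'(x)>g(x)$, then $g_c(x)\ge c_j\ge R$ throughout the box. If $g'(x)<g(x)$, then $g_c(x)\ge n_j-c_j\ge R$. At every other cell, $g_c(x)$ is constant on the box. So $\min(g_c,R)$ is constant on the box.

A step from $g_c$ to $g_c+f_i$ joins $w+f_i^-$ to $w+f_i^+$, where $w=\min(g_c,g_c+f_i)$. All steps in direction $i$ thus have the same truncation $\min(w,R)$. The step from $c^0$ in direction $i$ joins two tables connected to $g$, since $R+1\le2R$. Hence every step in that direction joins connected tables. This gives $g\sim g'$, a contradiction. ∎

For a move $F$, define
$$b_F(t)=\sum_{\substack{w\in W_F\\T(w+F^+)=t}}\min\{H_t(w+F^+),H_t(w+F^-)\}.$$

**THEOREM 3.4.** *For every fiber $\mathcal F_t$ and every move $F_0$,*
$$\tfrac12\,b_{F_0}(t)\ \le\ \varepsilon(t)\ \le\ 2\sum_{F\in\mathcal K}b_F(t).$$

**PROOF.** In each term of $b_{F_0}(t)$, one of the two tables lies outside the largest class $C_0$. A table occurs in at most two terms. So $b_{F_0}(t)\le2(1-H_t(C_0))$, and (2.1) gives the lower bound.

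By Lemma 3.3 and the symmetry between $g$ and $g'$,
$$\varepsilon(t)\le2\sum_{F\in\mathcal K}\ \sum_{g\not\sim g+F}\ \sum_{g':\,F\sqsubseteq g'-g}H_t(g)H_t(g'),$$
where $g$, $g+F$ and $g'$ range over $\mathcal F_t$. The inner sum is at most $H_t(g)$.

In each cell, $g+F$ and $g'-F$ have the same sum as $g$ and $g'$ and lie between them. Log-convexity of the factorial gives
$$H_t(g)H_t(g')\le H_t(g+F)H_t(g'-F).\tag{3.5}$$
Summing over $g'$ shows that the inner sum is also at most $H_t(g+F)$. ∎

Now let $K$ be large enough that membership in $W_F$ depends only on $\min(w,K)$ for every $F\in\mathcal K$. Any larger $K$ also serves. Put $\sigma(w)=\{x:w(x)\ge K\}$. Increasing $w$ on $\sigma(w)$ keeps it in $W_F$, and $W_F$ is closed downward. Therefore
$$F\in\mathcal K,\ w\in W_F\ \Longrightarrow\ (F^+,F^-)\text{ is an obstruction on }\sigma(w).\tag{3.6}$$

Averaging Theorem 3.4 over $t$ gives two inequalities that are used repeatedly. For $p\in\mathcal M$,
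$$\mathbb E_p\,\varepsilon(TG)\le2\sum_{F\in\mathcal K}\sum_{\sigma}\min_\pm P\big(G-F^\pm\in W_F,\ \sigma(G-F^\pm)=\sigma\big),\tag{3.7}$$
where $\sigma$ runs over the sets on which $(F^+,F^-)$ is an obstruction. If $(u,u')$ is an obstruction on $\sigma$ and $\mathcal T=\{T(u+w):w\in\mathbb N^\sigma,\ |u+w|=N\}$, then taking $F_0=u'-u$ gives
$$2\sum_{t\in\mathcal T}P(t)\varepsilon(t)\ \ge\sum_{w\in\mathbb N^\sigma,\ |u+w|=N}\min\{P(u+w),P(u'+w)\}.\tag{3.8}$$

**PROOF OF THEOREM 3.1(a), (b).** If $\Sigma$ has no members, every $W_F$ with $F\in\mathcal K$ is empty by (3.6). If $\Sigma=\{\varnothing\}$, these sets are finite. Theorem 3.4 then gives $\Delta_N=0$ for all $N$ in the first case and for all large $N$ in the second. An obstruction on $\varnothing$ is a disconnected pair, so in case (b) some $\Delta_N$ is positive. ∎

### 3.3. Polynomial rates

We first relate gaps to costs.

**LEMMA 3.5.** *If $\operatorname{gap}(\omega;u,u')$ is finite, then $\omega=\ell^+$ for an affine $\ell$. Whenever a cost is defined, $\operatorname{gap}(\ell^+;u,u')\le\operatorname{cost}(\ell;u,u')$.*

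**PROOF.** Let $\sigma$ be the support of $\omega$. Finiteness forces $\omega\cdot f\ge0$ for every move $f$ that is nonnegative off $\sigma$. These moves generate the corresponding real cone, which is rational. By Farkas' lemma, $\omega=\ell+r$ with $\ell$ affine and $r\ge0$ supported off $\sigma$. Thus $\omega=\ell^+$.

For the second claim, every $h$ admitted in (3.2) satisfies
$$\ell^+\cdot h=\ell\cdot u+\ell^-\cdot h\ge\ell\cdot u=\ell\cdot u'.$$
Substitute this in (3.2). ∎

**PROOF OF THEOREM 3.1(d).** The proof has four steps.

*Step 1: Lower bounds.* Let $(u,u')$ be an obstruction on $\sigma=\{\ell>0\}$, where $\ell$ is affine with maximum 1. Take $p(x)\propto N^{\ell(x)}$. Then $p\in\mathcal M$ and $N^{\ell(x)}/n\le\mu(x)\le N^{\ell(x)}$. With $N'=N-|u|$ and $|w|=N'$,
$$P_N(u+w)=P_{N'}(w)\,\frac{N!}{N'!}\,p^u\,\frac{w!}{(u+w)!}.\tag{3.9}$$

Let $A$ be the set of $w\in\mathbb N^\sigma$ with $|w|=N'$ and $w(x)\le4nN^{\ell(x)}$ for all $x\in\sigma$. Since $p(\sigma)\ge1-n/N$, we have $P_{N'}(\mathbb N^\sigma)\ge4^{-n}$ for $N\ge2n$. Given that event, $w(x)$ has mean at most $2N^{\ell(x)}$. Markov's inequality gives $P_{N'}(A)\ge4^{-n}/2$.

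On $A$ we have $(u+w)!/w!\lesssim N^{\ell^+\cdot u}$. Also $(N!/N'!)p^u\gtrsim N^{\ell\cdot u}$. Hence $P_N(u+w)\gtrsim P_{N'}(w)N^{-\ell^-\cdot u}$, and likewise for $u'$. By (3.8),
$$\bar\Delta_N\ge\sum_{t\in\mathcal T}P(t)\varepsilon(t)\gtrsim N^{-\operatorname{cost}(\ell;u,u')}.\tag{3.10}$$

Next let $\operatorname{gap}(\omega;u,u')$ be finite. Write $\omega=\ell^+$ by Lemma 3.5, and let $z$ be the infimum in (3.2). If $Tg=T(u+w)$ with $w\in\mathbb N^\sigma$, then $h=g-w$ is admitted in (3.2). So the part $v$ of $g$ off $\sigma$ satisfies
$$\mu^v\le N^{-\ell^-\cdot h}=N^{\ell\cdot u-\omega\cdot h}\le N^{\ell\cdot u-z}.$$
Summing Lemma 2.2 over these $v$, and using $\sum_v1/v!\le e^n$, gives $P(\mathcal T)\le e^nN^{\ell\cdot u-z}$. The cost equals $\max(\omega\cdot u,\omega\cdot u')-\ell\cdot u$. Dividing the sum in (3.10) by $P(\mathcal T)$ therefore gives
$$\Delta_N\gtrsim N^{-\operatorname{gap}(\omega;u,u')}.\tag{3.11}$$

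*Step 2: Finitely many linear programs.* Consider the triples $\tau=(F,\sigma,x_0)$ in which $F\in\mathcal K$, $(F^+,F^-)$ is an obstruction on $\sigma$, and $x_0\in\sigma$. There are finitely many.

Let $\beta_\tau$ be the minimum of $\max_\pm\ell^-\cdot F^\pm$ over affine $\ell$ with $\ell\le1$, $\ell(x_0)=1$ and $\ell\le0$ off $\sigma$. Set $\beta_\tau=\infty$ if there is no such $\ell$. This is a rational linear program.

Put $\beta_0=\min_\tau\beta_\tau$. Some corner is in $\Sigma$, and some member of $\mathcal G\subseteq\mathcal K$ gives an obstruction on it. An affine function can be chosen equal to 1 on that corner and at most 0 elsewhere. So $\beta_0$ is finite and rational, and it is the cost of an obstruction.

Next define
$$Q_\tau=\{\omega\in[0,1]^{\mathcal X}:\ \omega(x_0)=1,\ \omega=0\text{ off }\sigma\},$$
$$S_\tau=\{h\in\mathbb Z^{\mathcal X}:\ Th=TF^+,\ h\ge0\text{ off }\sigma\}.$$
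The convex hull of the integer points of a rational polyhedron is a rational polyhedron [Schrijver (1986), Section 16.2]. Hence so is $Y_\tau=\operatorname{conv}\{F^\pm-h:h\in S_\tau\}$. Since $Q_\tau$ is a polytope, the minimax theorem gives
$$\alpha_\tau:=\min_{\omega\in Q_\tau}\ \sup_{y\in Y_\tau}\omega\cdot y=\sup_{y\in Y_\tau}\ \min_{\omega\in Q_\tau}\omega\cdot y.$$
The right side is a rational linear program, so it is attained and rational when finite.

Put $\alpha_0=\min_\tau\alpha_\tau$. Lemma 3.5, applied to an optimal $\ell$ with $\sigma=\{\ell>0\}$, gives $0\le\alpha_0\le\beta_0$. Replacing $\sigma$ by the support of a minimizing $\omega$ only shrinks $S_\tau$. So some obstruction has gap at most $\alpha_0$.

For each $\tau$ there is $y\in Y_\tau$ with $\omega\cdot y\ge\alpha_0$ on all of $Q_\tau$. It is a convex combination of finitely many vectors $F^\pm-h$. Thus there is a finite set $S^0_\tau\subseteq S_\tau$ such that
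$$\text{for each }\omega\in Q_\tau\text{, some }h\in S^0_\tau\text{ satisfies }\max_\pm\omega\cdot F^\pm-\omega\cdot h\ge\alpha_0.\tag{3.12}$$
Enlarge $K$ so that $K\ge2|h|$ for every $h$ in these finite sets, and $K\ge2|F|$ for every $F\in\mathcal K$. The triples and the sets $S_\tau^0$ do not depend on $K$.

*Step 3: The upper bound for $\Delta_N$.* Consider a term of $b_F(t)$, where $F\in\mathcal K$ and the sample size is $N$. Let $M=w(x_0)$ be the largest entry of $w$, so that $M\asymp N$. For large $N$, (3.6) shows that $\tau=(F,\sigma(w),x_0)$ is one of our triples.

Define $\omega\in Q_\tau$ by $\omega(x)=\log w(x)/\log M$ on $\sigma(w)$ and $\omega=0$ elsewhere. For $h\in S^0_\tau\cup\{F^+,F^-\}$, the vector $w+h$ is a table in $\mathcal F_t$, and
$$\frac{(w+h)!}{w!}\asymp\prod_{x\in\sigma(w)}w(x)^{h(x)}=M^{\omega\cdot h}.$$
Here we used $|h(x)|\le w(x)/2$ on $\sigma(w)$, and the boundedness of $w$ and $h$ off $\sigma(w)$.

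By (3.12), some $h\in S_\tau^0$ satisfies
$$\min_\pm H_t(w+F^\pm)\lesssim N^{-\alpha_0}H_t(w+h).$$
Only finitely many $h$ occur, and $\sum_wH_t(w+h)\le1$ for each of them. So $b_F(t)\lesssim N^{-\alpha_0}$ uniformly in $t$, and Theorem 3.4 gives $\Delta_N\lesssim N^{-\alpha_0}$.

*Step 4: The upper bound for $\bar\Delta_N$.* Let $p\in\mathcal M$, and consider the term of (3.7) indexed by $F$ and $\sigma$. Let $\lambda$ be the largest of 1 and the numbers $\mu(x)$, $x\notin\sigma$. Let $v^\pm$ be the part of $F^\pm$ on the cells with $\mu(x)<\lambda$.

The event in (3.7) implies $G\ge v^\pm$. If $\lambda>1$, it also implies $G(y)\le K+|F|$ at a cell $y\notin\sigma$ with $\mu(y)=\lambda$. In either case Lemma 2.2 bounds its probability by a constant times
$$e^{-\lambda/4}\mu^{v^\pm}\le\lambda^{|F|}e^{-\lambda/4}\prod_x\min\{1,\mu(x)/\lambda\}^{F^\pm(x)}.\tag{3.13}$$

Let $M=\mu(x_0)\ge N/n$ be the largest mean. If $M\le\lambda$, then (3.13) is exponentially small in $N$. Otherwise
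$$\ell=\frac{\log(\mu/\lambda)}{\log(M/\lambda)}$$
is affine and feasible for the program $\beta_{(F,\sigma,x_0)}$. The product in (3.13) equals $(M/\lambda)^{-\ell^-\cdot F^\pm}$. For one choice of sign it is at most $(n\lambda/N)^{\beta_0}$. Since $\lambda^{|F|+\beta_0}e^{-\lambda/4}$ is bounded, $\bar\Delta_N\lesssim N^{-\beta_0}$.

Comparison with (3.10) and (3.11) shows that every cost is at least $\beta_0$ and every gap is at least $\alpha_0$. By Step 2 both values are attained. So $\alpha=\alpha_0$ and $\beta=\beta_0$, and the bounds match. ∎

### 3.4. Exponential rates

The two errors never differ by more than a power of $N$.

**LEMMA 3.6.** *There is a constant $c$ such that $\Delta_N\le N^c\bar\Delta_N$ for all large $N$.*

**PROOF.** Fix a fiber $\mathcal F_t$ of sample size $N$ and a table $g$ in it. Let $q$ maximize the entropy $\operatorname{Ent}$ among probability vectors with $Tq=t/N$. The likelihood $p^g$ is constant on $\mathcal F_t$ for $p\in\mathcal M$. The duality between entropy and the log-partition function [Wainwright and Jordan (2008), Theorem 3.4] gives
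$$\sup_{p\in\mathcal M}p^g=e^{-N\operatorname{Ent}(q)}.$$
Choose $p$ attaining at least half of this supremum.

Write $Nq-g$ as a nonnegative combination of at most $n$ conforming members of $\mathcal G$, and round the coefficients down. This gives a table $g_0\in\mathcal F_t$ at bounded distance from $Nq$. By Stirling's formula,
$$\log(N!/g_0!)=N\operatorname{Ent}(q)+O(\log N).$$
So $P(t)\ge P(g_0)\ge N^{-c}$, with $c$ independent of $t$. Finally, $P(t)\varepsilon(t)\le\bar\Delta_N$. ∎

**PROOF OF THEOREM 3.1(c).** Each $p\in\mathcal M$ is at least $1/n$ on every cell of some corner. A set in $\Sigma$ contains no corner, so $p(\sigma)\le1-1/n$ for $\sigma\in\Sigma$. Hence $\gamma\ge1/n$. Also $\gamma<\infty$, because $\Sigma$ contains a nonempty set.

Each event in (3.7) allows at most a constant number $K_1$ of draws outside $\sigma$. Hence
$$\mathbb E_p\,\varepsilon(TG)\lesssim N^{K_1}\max_{\sigma\in\Sigma}p(\sigma)^{N-K_1}.\tag{3.14}$$
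With Lemma 3.6, this proves the upper bounds.

For the lower bounds, note that $(u+w)!/w!\le N!/N'!$ in (3.9). So (3.8) gives, for any obstruction $(u,u')$ on $\sigma$,
$$\mathbb E_p\,\varepsilon(TG)\ge\tfrac12\min(p^u,p^{u'})\,p(\sigma)^{N-|u|}.\tag{3.15}$$

Choose $\sigma\in\Sigma$ and $p_j\in\mathcal M$ converging to some $p_*$ with $p_*(\sigma)=e^{-\gamma}$. Let $s$ be the support of $p_*$. Restriction of affine functions to $s$ has a linear right inverse on its image. Hence there are affine functions $\ell_j\to\ell_*$ with $\ell_j=\log p_j$ on $s$. For a sufficiently large $j$, the affine function $\phi=\ell_j-\log p_j$ is zero on $s$ and at least 1 elsewhere.

Now take $p\propto e^{\ell_*}N^{-\phi}$. This lies in $\mathcal M$, has all entries at least $N^{-O(1)}$, and has $p(\sigma)\ge e^{-\gamma}(1-O(1/N))$. By (3.15), $\Delta_N\ge\bar\Delta_N\ge e^{-\gamma N-O(\log N)}$. ∎

**REMARK.** The bounds (3.14) and (3.15) do not use the absence of corners. For a fixed $p\in\mathcal M$, whenever $\Sigma$ contains a nonempty set, they give
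$$\mathbb E_p\,\varepsilon(TG)=N^{O(1)}\max_{\sigma\in\Sigma}p(\sigma)^N.$$
A lattice basis therefore has exponentially small error at each fixed positive parameter. Its slower worst-case rates come from parameters that approach the boundary of the model.

## 4. Contingency tables

Section 4.1 uses the necessity half of the theorem, and Section 4.2 uses the sufficiency half.

### 4.1. No three-factor interaction

Let $T$ give the line sums of an $I\times J\times K$ table, with $I,J,K\ge2$. Markov bases for these models are arbitrarily complicated [De Loera and Onn (2006)]. One might hope that simple moves would at least be uniformly accurate in large samples. They are not.

**PROPOSITION 4.1.** *If $\bar\Delta_N\to0$, then $B$ contains a Markov basis for every $(I-1)\times(J-1)\times(K-1)$ subtable.*

**PROOF.** Relabel the levels so that the subtable $A$ omits the last level of each factor. Let $v=(I,J,K)$, and let $a,b,c$ be the indicators of $i=I$, $j=J$ and $k=K$. The function
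$$\phi=|a-b|+|b-c|+|a-c|$$
is affine, being a sum of functions of two factors. It is 0 on $A\cup\{v\}$ and 2 elsewhere. So $\ell=a-\phi$ is 1 at $v$, 0 on $A$ and negative elsewhere.

Let $u,u'$ be tables on $A$ with equal line sums, and write $\delta_v$ for a single count at $v$. By (3.4), $u+M\delta_v\sim u'+M\delta_v$ for some $M$. Along the path, $\phi\cdot g=0$ and $a\cdot g=M$ are preserved. Every table on the path is therefore supported on $A\cup\{v\}$ and has count $M$ at $v$. The moves used are supported in $A$, and they connect $u$ to $u'$. ∎

For example, the basic $2\times2\times2$ moves are not a Markov basis for $3\times3\times2$ tables [Diaconis and Sturmfels (1998), Section 4.1]. For $I,J\ge4$ and $K\ge3$ they must fall in case (d) with $\beta=0$. Both errors then stay bounded away from zero for large $N$.

### 4.2. Smooth models

Suppose $T$ is injective. Call the model *smooth* if each corner $v$ has cells $y_1,\dots,y_r$ such that the vectors $T(y_i)-T(v)$ are linearly independent and every cell $x$ satisfies
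$$T(x)-T(v)=\sum_ic_i\,(T(y_i)-T(v)),\qquad c_i\in\mathbb N.$$
For $x\notin\{v,y_1,\dots,y_r\}$ this gives the move
$$\delta_x+\Big(\sum_ic_i-1\Big)\delta_v-\sum_ic_i\delta_{y_i}.\tag{4.1}$$

**PROPOSITION 4.2.** *For a smooth model, the moves (4.1), fewer than $n$ per corner, give $\Delta_N\le e^{-N/n+O(\log N)}$.*

**PROOF.** After enough counts are added at $v$, these moves take any table to one supported on $\{v,y_1,\dots,y_r\}$. A fiber contains at most one such table. So $\{v\}\notin\Sigma$, and one of the cases (a)–(c) applies. ∎

No Gröbner basis computation is needed here. For a linear trend on the grid $\{0,\dots,m\}^r$, the proposition uses fewer than $2^rn$ moves. A Markov basis needs at least $\binom{n+1}2-(2m+1)^r$ moves just to connect the fibers of sample size two.

Hardy–Weinberg tables with $m\ge4$ alleles illustrate case (b). The moves (4.1) exchange the genotypes $\{ii\},\{jk\}$ for $\{ij\},\{ik\}$, and there are order $m^3$ of them. They include $2\{ij\}\leftrightarrow\{ii\}+\{jj\}$. By Remark (ii) of Section 3.1, no single cell is in $\Sigma$, so all fibers of large sample size are connected. A Markov basis needs order $m^4$ moves.

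## 5. Poisson regression

Let the cells be distinct nonnegative integer scores $z$, with $T(z)=(1,z)$. The corners are the smallest and largest scores. Every nonempty set $\{\ell>0\}$ is an initial or final segment. By Lemma 3.5, only these sets matter in computing $\alpha$ and $\beta$.

First take the scores $0,1,\dots,m$. A Markov basis needs $\binom m2$ moves. Put
$$f_{ij}=\delta_i+\delta_j-\delta_{i+1}-\delta_{j-1},\qquad j-i\ge2.$$

**PROPOSITION 5.1.** (i) *For $2\le k<m$, the moves $f_{ij}$ with $j-i\le k$ give $\Delta_N\asymp\bar\Delta_N\asymp N^{-k}$.*

(ii) *For $m\ge4$, the $2m-3$ moves $f_{ij}$ with $i=0$ or $j=m$ make both errors*
$$N^{O(1)}\Big(\frac{m-3}{m+1}\Big)^N.$$

**PROOF.** (i) The moves with $j-i=2$ span the lattice. By the remarks of Section 3.1, no set containing $\{0,1\}$ is in $\Sigma$. By symmetry it remains to consider $\sigma=\{0\}$ and $\omega=\delta_0$.

The infimum in (3.2) is attained when all nonzero scores equal 1. So the gap is the larger of the two values of $\sum_{z\ge1}(z-1)g(z)$, for $g=u$ and $g=u'$. Given enough zeros, a table with all scores at most $k$ can be reduced to zeros and ones. Hence one table of any obstruction has a score above $k$, and $\alpha\ge k$.

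No move applies to $M\delta_0+\delta_{k+1}$. So $(\delta_0+\delta_{k+1},\,\delta_1+\delta_k)$ is an obstruction on $\{0\}$. Its cost for $\ell(z)=1-z$ is $k$. Thus $\alpha=\beta=k$.

(ii) These are the moves (4.1), so neither corner is in $\Sigma$. The moves $f_{0,2}$ and $f_{m-2,m}$ then exclude $\{1\}$ and $\{m-1\}$ from $\Sigma$. No move applies to a table supported on $\sigma=\{2,\dots,m-2\}$, so $(2\delta_2,\delta_1+\delta_3)$ is an obstruction on $\sigma$. Hence $\Sigma$ consists of the subsets of $\sigma$.

For $p\in\mathcal M$, convexity shows that $p(z)+p(m-z)$ is nondecreasing in $|z-m/2|$. So $p(\sigma)\le(m-3)/(m+1)$, with equality for uniform $p$. Apply case (c). ∎

Part (i) with $m=3$ and $k=2$ proves the claim made about Table 1.

**EXAMPLE 5.2.** The two exponents can differ, and they need not both be integers. Take the scores $0,2,3,5$ and the lattice basis
$$\delta_0+2\delta_3-3\delta_2,\qquad\delta_5+2\delta_2-3\delta_3.$$
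No set containing $\{0,2\}$ is in $\Sigma$, so by symmetry only $\sigma=\{0\}$ matters.

The first move connects all fibers of tables on $\{0,2,3\}$. Hence one table of any obstruction contains the score 5. Exchanging $\delta_0+\delta_5$ for $\delta_2+\delta_3$ shows that its gap is at least 1. The admissible affine functions are $\ell(z)=1-cz$ with $c\ge1/2$, so its cost is at least $3/2$.

The obstruction $(\delta_0+\delta_5,\ \delta_2+\delta_3)$ attains both bounds. Therefore
$$\Delta_N\asymp N^{-1},\qquad\bar\Delta_N\asymp N^{-3/2}.$$

For general scores, criterion (3.4) gives a number of moves that depends only on the number of cells.

**PROPOSITION 5.3.** *For any $m+1$ distinct scores, $m\ge2$, there are at most $2(m-1)$ moves for which $\bar\Delta_N=O(N^{-c})$ for some $c>0$.*

**PROOF.** Number the cells $0,\dots,m$ in increasing order of score. For $2\le j\le m$, choose a move $f_j$ supported on $\{0,\dots,j\}$ with $f_j(j)$ positive and as small as possible. Then $f_2,\dots,f_j$ form a basis for the moves supported there. Add the corresponding moves for the reversed order.

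Suppose $\{\ell>0\}=\{0,\dots,j\}$. Then $\{\ell\ge0\}$ contains at most one further cell, namely $j+1$. Two tables on $\{\ell\ge0\}$ in the same fiber differ by an integer combination of the $f_i$ supported there. Add many counts on $\{0,\dots,j\}$ and apply these moves one at a time. The count at $j+1$, if that cell is present, changes monotonically. So no entry becomes negative, and (3.4) holds.

Final segments are treated in the same way. Corollary 3.2 and Theorem 3.1 complete the proof. ∎

No such bound holds for Markov bases. With scores $0,1,a-1,a$, where $a\ge3$, reduction of the total score modulo $a$ shows that
$$(0,\ a-1-i,\ 0,\ i)\quad\text{and}\quad(a-2-i,\ 0,\ i+1,\ 0)$$
make up an entire fiber for each $0\le i\le a-2$. A Markov basis therefore needs at least $a-1$ moves, while four suffice for $\bar\Delta_N\to0$.

**FINAL REMARKS.** (i) The proof of Theorem 3.4 works for any positive weight that is a product of log-concave functions of the cell counts, including the uniform weight. The rates in Theorem 3.1 are specific to the hypergeometric distribution.

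(ii) The constants in Theorem 3.1 depend on $T$ and $B$ and are not estimated here. The theorem also concerns the limit of the chain, not the number of steps needed to approach it.
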